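# A Small-Gain Argument Suffices for Noise Injection and Action Chunking in Behavior Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Pfrommer, Pan, Matni and Simchowitz proved that behavior cloning on a mixture of clean and noise-injected demonstrations avoids exponential compounding error, with no controllability assumption. This paper gives a short, self-contained proof. We regard the learner's error as a function of the past *input perturbations* rather than of the current state. If this function has small slope, a small-gain estimate shows that the learner tracks the expert. Otherwise, reflecting a single noise vector shows that a noisy demonstration exposes the error with probability at least $1/4$. This one dichotomy yields the theorem, its explicit constants, and its $\ell^p$ refinement. We also give a direct proof of the companion theorem on action chunking.

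## 1 Introduction

A policy trained by behavior cloning is fitted on the expert's states but deployed on its own. In continuous control, this mismatch can amplify the regression error by a factor exponential in the horizon $T$, even when the expert is smooth and stabilizing (Simchowitz et al., 2025).

Zhang et al. (2025) showed that two common practices remove the exponential factor. Action chunking does so when the plant is open-loop stable (their Theorem 1). Noise injection does so for smooth plants that may be unstable (their Theorem 2). The second result is the deeper one and takes up most of their analysis. Its proof asks which *state* directions the noise excites, and how strongly. We show that this question can be skipped.

**Contributions.** We prove both theorems from the definitions.

- **Noise injection (Theorem 2).** This is our main contribution. The proof consists of a chain-rule estimate, a scalar convolution inequality and a reflection, and is given in full in Appendices B.1–B.4. It also gives the refined bound whose leading term is horizon-free, which previously needed a second argument. The admissible noise level no longer depends on the action dimension.
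- **Action chunking (Theorem 1).** We apply the chunk-to-chunk contraction of Zhang et al. directly to the learner and the expert, which removes an intermediate stability theorem.

Two parameter formulas in the original statements need adjusting, one as the stability rate $\rho$ tends to $1$ and the other as it tends to $0$. Appendices A.2 and B.6 give the adjustments and show by example that they are necessary.

**Main Takeaway.**

> **Work in input coordinates.** The clean expert, the noisy expert and the learner are one system driven by three different perturbation sequences. In the space of these sequences, the noise explores every direction equally, so there are no weakly excited directions to manage.

## 2 Preliminaries

States $x_t\in\mathbb R^{d_x}$ and actions $u_t\in\mathbb R^d$ evolve by $x_{t+1}=f(x_t,u_t)$, with $x_1\sim D$. The expert $\pi^\star$ is a deterministic function of the state. For any such policy $\pi$, write $f^\pi(x,w)=f(x,\pi(x)+w)$.

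Let $(x_t^\star,u_t^\star)$ and $(\hat x_t,\hat u_t)$ be the rollouts of the expert and of a deterministic learner from the same $x_1$. For $p\in[1,\infty)$, the **trajectory error** and the **on-expert error** under a law $\mathbb P$ of demonstrations are

$$
J_{\mathrm{traj},p}=\mathbb E\sum_{t=1}^T\min\big\{1,\ \|\hat x_t-x_t^\star\|^p+\|\hat u_t-u_t^\star\|^p\big\},
\qquad
J_{\mathrm{demo},p}(\mathbb P)=\mathbb E_{\mathbb P}\sum_{t=1}^T\|u_t^{\mathrm{pred}}-u_t\|^p .
$$

Here $u_t$ is the recorded label, and $u_t^{\mathrm{pred}}$ is the learner's action given the demonstrated history. We omit $p$ when $p=2$. The law of clean expert demonstrations is $\mathbb P_\star$. Controlling compounding error means bounding $J_{\mathrm{traj}}$ by a moderate multiple of $J_{\mathrm{demo}}$.

**Definition 2.1 (EISS).** Let $C\ge1$ and $\rho\in(0,1)$. A system is *$(C,\rho)$-exponentially incrementally input-to-state stable* if any two of its trajectories satisfy

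$$
\|x_t-x_t'\|\le C\rho^{t-1}\|x_1-x_1'\|+C\sum_{s<t}\rho^{t-1-s}\|u_s-u_s'\|\qquad\text{for all }t\ge1 .
$$

A pair $(\pi,f)$ is EISS if $f^\pi$ is. We set $S=C/(1-\rho)\geq 1$.

**Additional Notation.** Vectors carry the Euclidean norm and matrices the operator norm. A map is *$c$-smooth* if it is differentiable with $c$-Lipschitz Jacobian. The symbol $\lesssim$ hides universal constants. The symbol $O_\star$ hides polynomial dependence on instance constants, but not on $T$ or the noise level.

For a finite sequence $v$ of vectors, $\|v\|_p$ is the $\ell^p$ norm of $(\|v_t\|)_t$. For nonnegative sequences and $p\in[1,\infty]$, the triangle inequality applied to shifts of $b$ gives Young's inequality:

$$
a_t\le\sum_{s<t}\kappa_{t-1-s}\,b_s\ \text{ for all }t
\quad\Longrightarrow\quad
\|a\|_p\le\Big(\sum_{j\ge0}\kappa_j\Big)\|b\|_p. \tag{2.1}
$$

In particular, two trajectories of an EISS system with a common initial state obey

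$$
\|x-x'\|_p\le S\,\|u-u'\|_p. \tag{2.2}
$$

## 3 One Recursion Suffices for Action Chunking

A chunked policy reads the state once every $\ell$ steps and commits to the next $\ell$ actions. The proof for this section is in Appendix A.

**Definition 3.1 (Chunked policy).** Given a policy $\hat\pi$ and a model $g$ of the dynamics, let $h_i(x)$ be the value of $\hat\pi$ after $i$ iterations of $g^{\hat\pi}(\cdot,0)$ from $x$. Put $\tau_m=m\ell+1$ for $m\ge0$. At time $\tau_m+i\le T$, where $0\le i<\ell$, the chunked policy plays $h_i(x_{\tau_m})$.

**Assumption 3.1.** The plant $f$ and the pair $(\hat\pi,g)$ are $(C,\rho)$-EISS, and $\hat\pi$ is $L$-Lipschitz.

**Theorem 1.** *Under Assumption 3.1, suppose that $q:=C\rho^\ell+LC^2\ell\rho^{\ell-1}<1$. Then for every $p\in[1,\infty)$, the chunked policy satisfies*

$$
J_{\mathrm{traj},p}\le(1+S^p)\Big(1+\frac{LCS}{1-q}\Big)^p J_{\mathrm{demo},p}(\mathbb P_\star).
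$$

*Moreover, $q\le1/2$, and hence $J_{\mathrm{traj}}\le O_\star(1)\,J_{\mathrm{demo}}(\mathbb P_\star)$, whenever*

$$
\ell\ge1+\frac{2\log\big(2(1+L)CS\big)}{\log(1/\rho)}. \tag{3.1}
$$

## 4 Under Noise Injection, the Learner Either Tracks the Expert or Is Exposed

We now drop open-loop stability and let the learner be a state-feedback policy $\hat\pi$. The setting and hypotheses are those of Zhang et al. (2025, Theorem 2). Proofs are in Appendix B.

**Definition 4.1 (Noise injection).** Fix $\sigma>0$. Let $z_1,z_2,\dots$ be uniform on the unit ball of $\mathbb R^d$, independent of each other and of $x_1\sim D$. Under $\mathbb P_\sigma$, the states follow $x_{t+1}=f^{\pi^\star}(x_t,\sigma z_t)$, and the labels are the clean actions $\pi^\star(x_t)$. The training law is $\mathbb P_{\mathrm{mix}}=\frac12\mathbb P_\star+\frac12\mathbb P_\sigma$.

**Assumption 4.1.** The policies $\pi^\star$ and $\hat\pi$ are $L$-Lipschitz and $C_\pi$-smooth, the plant $f$ is $C_{\mathrm{reg}}$-smooth, and $(\pi^\star,f)$ is $(C,\rho)$-EISS.

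Write $\Delta=\hat\pi-\pi^\star$. We use four constants, all $O_\star(1)$:

$$
\Gamma=(2+L)S,\qquad \beta=C_\pi+(2+L)^2C_{\mathrm{reg}},\qquad M=2\beta S^2(1+LS),\qquad k=\min\{j\in\mathbb Z_{\ge1}:8LS\rho^j\le1\}.
$$

### 4.1 Analysis in Input Coordinates

**Definition 4.2 (Error maps).** Fix $x_1$. For a perturbation sequence $w=(w_1,\dots,w_{T-1})$, define

$$
X_1(w)=x_1,\qquad X_{t+1}(w)=f^{\pi^\star}(X_t(w),w_t),\qquad E_t(w)=\Delta(X_t(w)).
$$

The map $E_t$ is continuously differentiable and depends only on $w_1,\dots,w_{t-1}$. It describes all three processes of interest.

- On the clean demonstration, the prediction error has norm $\varepsilon_t:=\|E_t(0)\|$.
- On a noisy demonstration, the prediction error is $E_t(\sigma z)$.
- The learner is the expert perturbed by $\hat w_t:=\Delta(\hat x_t)$. Thus

$$
\hat x_t=X_t(\hat w),\qquad \hat w_t=E_t(\hat w). \tag{4.1}
$$

Let $\partial_s$ denote the Jacobian with respect to $w_s$. The first proposition says that $E_t$ has fading memory and is smooth uniformly in time.

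**Proposition 4.1.** *Under Assumption 4.1, for all $s<t$ and all $w,w'$,*

$$
\|\partial_sE_t(w)\|\le2LC\rho^{t-1-s},\qquad \|\partial_sE_t(w)-\partial_sE_t(w')\|\le M\|w-w'\|_\infty .
$$

### 4.2 A Dichotomy for Initial States

Let $W=\{w:\|w\|_\infty\le\sigma\}$, the support of the noise. Call $x_1$ **flat** if

$$
\|\partial_sE_t(w)\|\le\frac1{4k}\qquad\text{for all }w\in W\text{ and }s<t<T,
$$

and **steep** otherwise. By continuity, the flat states form a closed set.

From a flat state, the feedback loop (4.1) has gain at most $1/2$ on $W$. The last $k$ perturbations contribute at most $1/4$ by flatness, and the older ones contribute at most $1/4$ by fading memory.

**Proposition 4.2 (Flat states are tracked).** *Under Assumption 4.1, suppose that $x_1$ is flat and that $\varepsilon_t\le\sigma/2$ for all $t<T$. Then for every $p\in[1,\infty]$,*

$$
\|\hat x-x^\star\|_p+\|\hat u-u^\star\|_p\le2\Gamma\|\varepsilon\|_p .
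$$

From a steep state, smoothness forces one linear functional of some $E_t$ to increase along a fixed direction throughout $W$. A noise sequence and its mirror image then rarely both give a small error.

**Proposition 4.3 (Steep states are exposed).** *Under Assumption 4.1, suppose that $x_1$ is steep and that $16kM\sigma\le1$. Then there is $t<T$ such that*

$$
\Pr_z\big[\|E_t(\sigma z)\|\ge\theta\big]\ge\frac14,\qquad\text{where }\ \theta:=\frac{\sigma}{32k\sqrt d}.
$$

Averaging the two cases over $x_1$ gives the main theorem.

**Theorem 2.** *Under Assumption 4.1, suppose that $16kM\sigma\le1$. Then for every $p\in[1,\infty)$,*

$$
J_{\mathrm{traj},p}\le(2\Gamma)^pJ_{\mathrm{demo},p}(\mathbb P_\star)+8T\;\mathbb P_{\mathrm{mix}}\Big[\max_{t<T}\|\Delta(x_t)\|\ge\theta\Big]. \tag{4.2}
$$

*Consequently,*

$$
J_{\mathrm{traj}}\le\Big(8\Gamma^2+\frac{2^{13}k^2d\,T}{\sigma^2}\Big)J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}}). \tag{4.3}
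$$

For $\sigma\le\sigma_0:=1/\max\{1,16kM\}$, inequality (4.3) reads

$$
J_{\mathrm{traj}}\le O_\star(T)\,\sigma^{-2}J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}}),
$$

and the choice $\sigma=\sigma_0$ gives the factor $O_\star(T)$. This is Theorem 2 of Zhang et al. A union bound in (4.2) gives the refinement displayed after their theorem. Appendix B.5 treats general bounded noise, and Appendix B.6 recovers their explicit constants.

> **Key Findings**
> - Controllability plays no role, because the learner's errors and the noise enter the same maps $E_t$ through the same arguments.
> - Clean data control the value of $E_t$ at the origin, while noisy data control its slope.
> - The noise level is limited only by the requirement that this slope be nearly constant on $W$.

## 5 Related Work

Compounding error is classically addressed by querying the expert along the learner's rollouts (Ross et al., 2011) or by perturbing the expert during data collection (Laskey et al., 2017). Tu et al. (2022) and Pfrommer et al. (2022) analyze imitation through incremental stability. The view of the learner as a perturbed expert, used in (4.1), comes from this line of work, as does the principle that matching derivatives prevents drift. Proposition 4.2 is a local form of the small-gain argument of Zames (1966). The link between training noise and derivative penalties is classical (Bishop, 1995), and reflection is a standard symmetrization device.

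The closest work is Zhang et al. (2025), which contains the only earlier proof of the noise-injection theorem known to us. The statements are theirs, as is the insight that noise need only reveal first-order errors that the inputs can excite. We also follow them in differentiating the EISS inequality, separating recent inputs from remote ones, and charging $T$ for each exceptional initial state.

Their proof first compares the covariance of the noisy states with a controllability Gramian. It then estimates $\nabla\Delta$ on a spectral truncation of that Gramian. Next, it confines the learner to a tube with strongly excited, weakly excited and nonlinear components, and integrates over the tube radius. The refined bound requires a further analysis of two coupled nonlinear recursions. Propositions 4.2 and 4.3 replace all of these steps.

Subsequent papers examine other explanations for action chunking (Lazzati et al., 2026; Zeng et al., 2026) and test its stability hypothesis empirically (Goyal, 2026).

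## 6 Discussion and Limitations

The simplification of Theorem 2 comes from the choice of coordinates. That of Theorem 1 is more modest, since its contraction estimate already appears in Zhang et al. We keep their assumptions of deterministic dynamics, global stability and, for noise injection, smoothness. We have not optimized the constants. Appendix B.6 shows that neither $T$ nor $\sigma^{-2}$ can be deleted from (4.3), but we do not determine the optimal joint dependence on the two.

## References

- C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7(1), 1995.
- A. Goyal. Measuring the stability assumption behind action chunking. arXiv:2610.01626, 2026.
- M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: Noise injection for robust imitation learning. *CoRL*, 2017.
- F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.
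- D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.
- S. Tu, A. Robey, T. Zhang, N. Matni. On the sample complexity of stability constrained imitation learning. *L4DC*, 2022.
- G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control* 11(2), 1966.
- M. Zeng, A. Agarwal, A. Bati, B. Lee, S. Ancha, R. Tedrake. Revisiting open-loop execution in robotics: Toward reactive, higher-performing policies. arXiv:2608.15938, 2026.
- T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025. Also *ICLR*, 2026.

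## A Proofs and Additional Details for Section 3

### A.1 Proof of Theorem 1

Fix $x_1$. For times up to $T$, put

$$
\alpha_t=\|\hat u_t-u_t^\star\|,\qquad \delta_m=\|\hat x_{\tau_m}-x^\star_{\tau_m}\|,\qquad \varepsilon_{\tau_m+i}=\|h_i(x^\star_{\tau_m})-u^\star_{\tau_m+i}\|.
$$

Then $\mathbb E\|\varepsilon\|_p^p=J_{\mathrm{demo},p}(\mathbb P_\star)$. By Assumption 3.1, $h_i$ is $LC\rho^i$-Lipschitz, so

$$
\alpha_{\tau_m+i}\le\varepsilon_{\tau_m+i}+LC\rho^i\delta_m. \tag{A.1}
$$

Apply EISS of $f$ over one chunk, insert (A.1), and use Hölder's inequality:

$$
\delta_{m+1}\le q\delta_m+C\sum_{i=0}^{\ell-1}\rho^{\ell-1-i}\varepsilon_{\tau_m+i}
\le q\delta_m+S(1-\rho)^{1/p}\Big(\sum_{i=0}^{\ell-1}\varepsilon_{\tau_m+i}^p\Big)^{1/p}.
$$

Since $\delta_0=0$, taking $\ell^p$ norms in $m$ gives $(1-q)\|\delta\|_p\le S(1-\rho)^{1/p}\|\varepsilon\|_p$. Returning to (A.1),

$$
\|\alpha\|_p\le\|\varepsilon\|_p+LC(1-\rho)^{-1/p}\|\delta\|_p\le\Big(1+\frac{LCS}{1-q}\Big)\|\varepsilon\|_p .
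$$

By (2.2), $\|\hat x-x^\star\|_p\le S\|\alpha\|_p$. Taking $p$th powers and expectations proves the error bound.

Finally, the AM–GM inequality gives $\ell\rho^{(\ell-1)/2}\le\sum_{i=0}^{\ell-1}\rho^i\le1/(1-\rho)$. Hence

$$
q\le(1+L)C^2\ell\rho^{\ell-1}\le(1+L)CS\rho^{(\ell-1)/2},
$$

which is at most $1/2$ under (3.1). ∎

### A.2 The Chunk-Length Threshold

Zhang et al. write the threshold as $\log(\mathrm{poly}(L,C))/\log(1/\rho)$, whereas (3.1) also has $1/(1-\rho)$ inside the logarithm. The condition used in their proof is $(1+L)C^2\ell\rho^{\ell-1}\le\rho^{(1-a)\ell}$ with $a\in(0,1)$. It implies $q\le\rho^{1-a}<1$, so Theorem 1 covers it.

The polynomial does have to depend on $\rho$. Consider the scalar instance

$$
f(x,u)=\rho x+u,\qquad \pi^\star=0,\qquad \hat\pi(x)=x,\qquad g(x,u)=(\rho-1)x+u .
$$

Here $C=L=1$, and each chunk multiplies the learner's state by exactly $q$. If $q>1$, take $T=n\ell+1$ and $x_1=q^{-n}$. Then $\hat x_T=1$ and $x^\star_T\le q^{-n}$, while $J_{\mathrm{demo}}(\mathbb P_\star)\le q^{-2n}/(1-\rho^2)$. The error therefore compounds exponentially.

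For any fixed $c>0$, the length $\ell=\lceil c/\log(1/\rho)\rceil$ gives $q\ge\ell e^{-c}$, which exceeds $1$ when $\rho$ is close to $1$.

## B Proofs and Additional Details for Section 4

### B.1 Proof of Proposition 4.1

By EISS, $X_t$ is $C\rho^{t-1-s}$-Lipschitz in $w_s$. Since $\Delta$ is $2L$-Lipschitz, the first bound follows.

For the second, let $Y_j=(X_j,\ \pi^\star(X_j)+w_j)$, so that $X_{j+1}=f(Y_j)$. With respect to $\|\cdot\|_\infty$, the map $X_j$ is $S$-Lipschitz by (2.2). The map $Y_j$ is then $\Gamma$-Lipschitz, because $S+LS+1\le\Gamma$.

Fix $s$, and set $V_j=\partial_sX_j$ and $K_j=\nabla\pi^\star(X_j)$. Then $\|V_j\|\le S$ and $\|\partial_sY_j\|\le\Gamma$, and the chain rule gives

$$
V_{j+1}=\nabla f(Y_j)\,\partial_sY_j,\qquad \partial_sY_j=\begin{pmatrix}V_j\\ K_jV_j+\mathbf 1_{j=s}I\end{pmatrix}.
$$

Evaluate unprimed quantities at $w$ and primed ones at $w'$, and put $r=\|w-w'\|_\infty$. Let $B_j=\nabla_uf(Y_j)$ and $A_j=\nabla_xf(Y_j)+B_jK_j$. Subtracting the two chain rules gives

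$$
V_{j+1}-V_{j+1}'=A_j(V_j-V_j')+B_j\underbrace{(K_j-K_j')V_j'}_{\text{norm}\ \le\ C_\pi S^2r}+\underbrace{\big(\nabla f(Y_j)-\nabla f(Y_j')\big)\partial_sY_j'}_{\text{norm}\ \le\ C_{\mathrm{reg}}\Gamma^2r}.
$$

The product $A_{t-1}\cdots A_{j+1}$ is the Jacobian of the state at time $t$ with respect to the state at time $j+1$. Likewise, $A_{t-1}\cdots A_{j+1}B_j$ is its Jacobian with respect to $w_j$. By EISS, both have norm at most $C\rho^{t-1-j}$, and these bounds sum over $j<t$ to at most $S$. Unrolling from $V_1=V_1'=0$ therefore yields

$$
\|V_t-V_t'\|\le S\,(C_\pi S^2+C_{\mathrm{reg}}\Gamma^2)\,r=\beta S^3r .
$$

Since $\partial_sE_t=\nabla\Delta(X_t)V_t$ and $\Delta$ is $2C_\pi$-smooth,

$$
\|\partial_sE_t(w)-\partial_sE_t(w')\|\le2C_\pi S^2r+2L\beta S^3r\le Mr. \qquad ∎
$$

### B.2 Proof of Proposition 4.2

Set $\kappa_j=1/(4k)$ for $0\le j<k$, and $\kappa_j=2LC\rho^j$ for $j\ge k$. By the choice of $k$,

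$$
\sum_{j\ge0}\kappa_j=\tfrac14+2LS\rho^k\le\tfrac12 .
$$

Flatness and Proposition 4.1 give $\|\partial_sE_t\|\le\kappa_{t-1-s}$ on $W$ for all $s<t<T$.

Let $t<T$, and suppose that $\hat w_1,\dots,\hat w_{t-1}$ have norm at most $\sigma$. The segment from $0$ to $(\hat w_1,\dots,\hat w_{t-1},0,\dots,0)$ lies in $W$. Integrating the derivative of $E_t$ along it and using (4.1) gives

$$
\|\hat w_t\|\le\varepsilon_t+\sum_{s<t}\kappa_{t-1-s}\|\hat w_s\|. \tag{B.1}
$$

The right side is at most $\sigma/2+\sigma/2=\sigma$. By induction, (B.1) holds for every $t<T$.

Now (2.1) gives $\|\hat w\|_p\le\|\varepsilon\|_p+\frac12\|\hat w\|_p$, so $\|\hat w\|_p\le2\|\varepsilon\|_p$. By (2.2), $\|\hat x-x^\star\|_p\le2S\|\varepsilon\|_p$. Finally, $\|\hat u_t-u_t^\star\|\le L\|\hat x_t-x_t^\star\|+\varepsilon_t$ for all $t\le T$. The claim follows because $2S+2LS+1\le2\Gamma$. ∎

### B.3 Proof of Proposition 4.3

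By steepness, there are times $s<t<T$ and unit vectors $a,b\in\mathbb R^d$ such that $a^\top(\partial_sE_t)\,b>1/(4k)$ at some point of $W$. By Proposition 4.1, this quantity varies over $W$ by at most $2M\sigma\le1/(8k)$. Hence

$$
a^\top\partial_sE_t(w)\,b\ge\frac1{8k}\qquad\text{for all }w\in W .
$$

Obtain $z'$ from $z$ by replacing $z_s$ with its reflection $z_s-2(b^\top z_s)b$. Then $z'$ has the same law as $z$. Integrating along the segment from $\sigma z'$ to $\sigma z$, which lies in $W$, gives

$$
\|E_t(\sigma z)\|+\|E_t(\sigma z')\|\ \ge\ \big|a^\top\big(E_t(\sigma z)-E_t(\sigma z')\big)\big|\ \ge\ \frac{\sigma\,|b^\top z_s|}{4k}. \tag{B.2}
$$

The density of $b^\top z_s$ is proportional to $(1-y^2)^{(d-1)/2}$ on $(-1,1)$. This function is at most $1$, and it is at least $e^{-1/2}>1/2$ for $|y|<1/\sqrt d$. The density is therefore at most $\sqrt d$, so $|b^\top z_s|\ge1/(4\sqrt d)$ with probability at least $1/2$.

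On that event, the right side of (B.2) is at least $2\theta$, so one of the two norms on the left is at least $\theta$. The two norms have the same law. Each is therefore at least $\theta$ with probability at least $1/4$. ∎

### B.4 Proof of Theorem 2

Let $\mathcal B$ be the event that a demonstration has $\|\Delta(x_t)\|\ge\theta$ for some $t<T$. The hypotheses of Proposition 4.2 can fail at $x_1$ in two ways.

- Some $\varepsilon_t$ with $t<T$ exceeds $\sigma/2$. Since $\sigma/2\ge\theta$, this has probability at most $\mathbb P_\star[\mathcal B]$.
- The state $x_1$ is steep. By Proposition 4.3, this has probability at most $4\,\mathbb P_\sigma[\mathcal B]$.

These initial states have total probability at most $8\,\mathbb P_{\mathrm{mix}}[\mathcal B]$, and on them the sum defining $J_{\mathrm{traj},p}$ is at most $T$. On all other initial states, Proposition 4.2 bounds that sum by $(2\Gamma)^p\|\varepsilon\|_p^p$. Taking expectations proves (4.2).

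For (4.3), set $p=2$. Then use $J_{\mathrm{demo}}(\mathbb P_\star)\le2J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}})$ and Markov's inequality $\mathbb P_{\mathrm{mix}}[\mathcal B]\le\theta^{-2}J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}})$. ∎

The remaining two subsections are not needed for Theorem 2.

### B.5 General Bounded Noise

Suppose only that the $z_t$ are i.i.d. with $\|z_t\|\le1$ and covariance at least $\nu I$, where $\nu\in(0,1]$. Assume that $16kM\sigma\le\sqrt\nu$.

For steep $x_1$, choose $G=\partial_sE_t(w)$ with $w\in W$ and $\|G\|>1/(4k)$. Obtain $z'$ by resampling $z_s$ instead of reflecting it. By Proposition 4.1, $E_t(\sigma z)-E_t(\sigma z')$ is within $4M\sigma^2$ of $\sigma G(z_s-z_s')$. Also, $\mathbb E\|G(z_s-z_s')\|^2\ge2\nu\|G\|^2$. The triangle inequality in $L^2$ gives

$$
2\big(\mathbb E_z\|E_t(\sigma z)\|^2\big)^{1/2}\ge\frac{\sigma\sqrt{2\nu}}{4k}-4M\sigma^2\ge\frac{\sigma\sqrt\nu}{10k}.
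$$

Thus $x_1$ is steep with probability at most $400k^2J_{\mathrm{demo}}(\mathbb P_\sigma)/(\nu\sigma^2)$. By Markov's inequality, some $\varepsilon_t$ exceeds $\sigma/2$ with probability at most $4J_{\mathrm{demo}}(\mathbb P_\star)/\sigma^2$. Averaging as in B.4 gives

$$
J_{\mathrm{traj}}\lesssim\Big(\Gamma^2+\frac{k^2T}{\nu\sigma^2}\Big)J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}}).
$$

### B.6 Explicit Constants and Necessary Factors

**Recovering the explicit bound.** Put $\lambda=\log(1/\rho)$ and $C_{\mathbf r}=C_\pi+4C_{\mathrm{reg}}(1+4L^2)$. The full statement of Zhang et al. (2025, Appendix D) imposes three conditions on the noise level, one of which is

$$
\sigma\lesssim\frac{\lambda^2}{dL^2S^4C_{\mathbf r}}. \tag{B.3}
$$

For a further instance constant $C_{\mathrm{traj}}$, it concludes that

$$
J_{\mathrm{traj}}\lesssim T(1+L^2)S^2\Big(1+C_{\mathrm{traj}}^2S^2+\frac{dL^2}{\lambda^2\sigma^2}\Big)J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}}). \tag{B.4}
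$$

We normalize $\rho\ge1/e$, so that $\lambda\le1$. This can always be arranged by enlarging $\rho$, and Zhang et al. do the same for chunking. Then (B.3) alone implies (B.4), even without the $C_{\mathrm{traj}}$ term.

*Case $LS>1/4$.* We have $k\le1+\log(8LS)/\lambda\le8LS/\lambda$. Since $\beta\le2C_{\mathbf r}$, we also have $M\le20C_{\mathbf r}LS^3$. Hence $16kM\le2560L^2S^4C_{\mathbf r}/\lambda$, so (B.3), with a small enough universal constant, implies the hypothesis of Theorem 2. Substituting the bound on $k$ into (4.3) gives (B.4).

*Case $LS\le1/4$.* Take $\kappa_j=2LC\rho^j$ for all $j$ in B.2. These weights sum to at most $1/2$, and by Proposition 4.1, inequality (B.1) holds with no condition on $x_1$ or $\hat w$. Thus $J_{\mathrm{traj}}\le4\Gamma^2J_{\mathrm{demo}}(\mathbb P_\star)$ for every $\sigma$, which again gives (B.4).

**Necessary factors.** Consider the scalar plant $f(x,u)=u$ with expert $\pi^\star=0$. This pair is $(1,\rho)$-EISS for every $\rho\in(0,1)$.

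1. *The factor $T$.* Let $x_1=1$ and $\sigma\le1/2$. Fix a smooth, compactly supported $\hat\pi$ that vanishes on $[-1/2,1/2]$ and has $\hat\pi(1)=1$. Every demonstration shows an error only at $t=1$, so $J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}})=1$. The learner stays at $1$, so $J_{\mathrm{traj}}=T$.

2. *The factor $\sigma^{-2}$.* Let $x_1=0$ and $\hat\pi(x)=\sigma+2x$. Then $J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}})\le9T\sigma^2$. Since $\hat u_t=(2^t-1)\sigma$, we have $J_{\mathrm{traj}}\ge T-\log_2(1+1/\sigma)$. The ratio of the two errors is at least $1/(18\sigma^2)$ once $T\ge2\log_2(1+1/\sigma)$.

The second example also shows why $\rho$ must be bounded below in (B.4). Otherwise, letting $\rho\to0$ would give $J_{\mathrm{traj}}\lesssim T\,J_{\mathrm{demo}}(\mathbb P_{\mathrm{mix}})$ for all small $\sigma$. This fails for $\sigma=1/T$ and large $T$.
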